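# A Short Proof of the Time Bounds for Convex Optimization under Graph Cut Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagano and Kawahara showed that a separable quadratic function can be minimized over the base polyhedron of a generalized graph cut function in $O(nNm)$ time, and also in $O(Nm\log(N^2/m))$ time. Here $n$ is the size of the ground set, and the graph has $N$ nodes and $m$ edges. Their proof combines the decomposition theory of submodular functions with the all-breakpoints algorithm for parametric minimum cuts. We prove both bounds without invoking either result. A single flow, which is never computed, certifies optimality and allows the algorithm to use arbitrary minimum cuts. Each recursive call computes all of its cuts in one fixed network, so no flow or distance label has to be carried through a contraction.

## 1 Introduction

Separable convex minimization over a base polyhedron arises in proximal methods for structured sparsity, in dense subgraph problems and in minimum ratio problems. In many of these applications the submodular function is a *generalized graph cut function* in the sense of Jegelka, Lin and Bilmes [10], that is, a cut function in which some auxiliary nodes have been minimized out. For this class, Nagano and Kawahara [14, Theorems 6 and 7] obtained the two bounds stated in the abstract.

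Their argument has several layers. Submodularity is deduced from a theorem of Megiddo [13], and the function is shifted to make it nondecreasing. The theory of Fujishige [4] then expresses the optimum through a chain of maximal minimizers. For the second bound, this chain is computed by the all-breakpoints algorithm of Gallo, Grigoriadis and Tarjan [5].

Most of the difficulty lies in the last layer. That algorithm brackets the breakpoints, runs two flow computations concurrently, extracts the minimal and the maximal minimum cut, and passes maximum flows on to contracted graphs. Its analysis treats computations on different contracted graphs as continuations of one another. Hochbaum and Hong [9] and Kawahara and Yamaguchi [11] obtain the same bound for related problems with this machinery. Beines et al. [2] gave a simpler parametric algorithm, but its bound is $O(N^2m)$. The reductions to ordinary maximum flow by Tarjan et al. [17] and Axiotis et al. [1] lose additional factors.

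In this paper, we give a direct proof of both bounds. It rests on two observations.

- If the source and the sink are treated as ordinary nodes, the multipliers of one quadratic flow problem prove both the optimality of the solution and the correctness of the recursion. Submodularity, the shift, extremal minimum cuts and the initial bracket are then not needed.
- The larger side of a cut need not be given a new flow network, because cuts of the old network can simply be intersected with it. The smaller side starts from scratch. Thus the amortized analysis only ever concerns a fixed network, and the total time is a geometric series.

The other ingredients are known. Splitting at a weighted mean is the decomposition step of [4]. Balanced flows appear in [17], and the relation between level sets and minimum cuts appears in [3, 7]. Warm starts for monotone parameters, concurrent runs in opposite directions, and restarting on the smaller side are ideas of [5]. Axiotis et al. [1] also compute several cuts before recursing, in a numerical search for a balanced split.

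Section 2 states the problem and the standard tools that we cite. Section 3 reduces the problem to balanced flows, Section 4 describes the algorithm, and Section 5 derives the time bounds. Section 6 contains final remarks. The appendix proves the one push–relabel lemma that we use, so no result on parametric flows is assumed.

## 2 Graph cut functions and the optimization problem

### 2.1 The problem

Let $V=\{1,\dots,n\}$, and let $\mathcal G=(\{s,t\}\cup V\cup U,\mathcal E)$ be a directed graph with nonnegative real capacities $c$. For a node set $Z$, let $\kappa(Z)$ be the total capacity of the edges leaving $Z$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$. The generalized graph cut function of $\mathcal G$ and its base polyhedron are

$$\gamma(S)=\min_{W\subseteq U}\kappa(\{s\}\cup S\cup W)\qquad(S\subseteq V),$$

$$\mathrm B(\gamma)=\{x\in\mathbb R^n:\ x(S)\le\gamma(S)-\gamma(\varnothing)\text{ for all }S\subseteq V,\text{ with equality for }S=V\}.$$

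When $\gamma(\varnothing)=0$, this is the definition used in [14]. Given a positive vector $b\in\mathbb R^n$, the problem is

$$\min_{x\in\mathrm B(\gamma)}\ \sum_{i=1}^n\frac{x_i^2}{b_i}.\tag{1}$$

Put $N=n+|U|+2$ and $m=|\mathcal E|$. As usual, arithmetic operations have unit cost, $\mathcal G$ has no loops or parallel edges, and $\log$ means $\max\{1,\log_2\}$. Isolated nodes of $V\cup U$ can be ignored, since an isolated $i\in V$ has $x_i=0$. Hence we assume $N=O(m)$.

### 2.2 Standard tools

Besides Lagrange multipliers for linearly constrained convex programs, we cite two results, one for each time bound.

**Minimum cuts** (Orlin [15], with King, Rao and Tarjan [12]). A minimum $s$-$t$ cut in a graph with $N$ nodes and $m$ edges can be found in $O(Nm)$ time.

**Dynamic trees** (Sleator and Tarjan [16], in the form used in [6]). Consider a rooted forest with real values on its arcs, which initially has no arcs and whose trees always have $O(k)$ nodes. Each of the following operations takes $O(\log k)$ amortized time:

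- find the root or the size of a node's tree;
- link a root to a node of another tree, or cut an arc and read its value;
- add a number to all values on the path from a node to its root;
- find the least value on that path, and the arc nearest the root that attains it.

## 3 Reduction to balanced flows

### 3.1 Networks and cuts

A *network* consists of a node set $X$, a set of $m_X$ arcs closed under reversal, capacities $c\ge0$, *offsets* $a_v\in\mathbb R$ and *weights* $b_v\ge0$. Its cut function is $g_X(S)=a(S)+\kappa(S)$ for $S\subseteq X$.

A *flow* is a function $\varphi$ on the arcs with $\varphi(v,w)=-\varphi(w,v)\le c(v,w)$. Conservation is not required. The *load* of a node $v$ is

$$z_v=a_v+\sum_w\varphi(v,w).$$

An arc is *residual* if its residual capacity $c-\varphi$ is positive. Let $r(S)$ be the total residual capacity of the arcs leaving $S$, and call $S$ *closed* if $r(S)=0$. Flows inside $S$ cancel, so

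$$g_X(S)=z(S)+r(S).\tag{2}$$

For $\alpha\in\mathbb R$, an *$\alpha$-cut* of $\varphi$ is a closed set $S$ such that $z_v\le\alpha b_v$ for $v\in S$ and $z_v\ge\alpha b_v$ for $v\notin S$.

**Lemma 1.** *If a flow has an $\alpha$-cut, then its $\alpha$-cuts are exactly the minimizers of $g_X-\alpha b$.*

*Proof.* By (2),

$$g_X(S)-\alpha b(S)=r(S)+\sum_{v\in S}(z_v-\alpha b_v)\ \ge\ \sum_{v\in X}\min\{0,z_v-\alpha b_v\},$$

and equality holds exactly when $S$ is an $\alpha$-cut. ∎

A flow is *balanced* if there are real numbers $p_v$ such that

$$z_v=p_vb_v\ \text{ for every node }v,\qquad p_w\le p_v\ \text{ for every residual arc }(v,w).$$

A balanced flow has an $\alpha$-cut for every $\alpha$, namely $\{v:p_v\le\alpha\}$.

### 3.2 The optimal base

We turn $\mathcal G$ into a network $X_0$ by adding the missing reverse arcs with capacity zero. Let $C$ be the total capacity, and let $M=1+C+C/\min_{i\in V}b_i$. Keep the given weights on $V$, and set

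$$b_s=b_t=1,\qquad b_u=0\ \ (u\in U),\qquad a_s=-M,\quad a_t=M,\qquad a_v=0\ \ (v\in V\cup U).$$

**Lemma 2.** *The network $X_0$ has a balanced flow, and the loads of this flow on $V$ form the unique optimal solution of (1).*

*Proof.* Minimize $F=\frac12\sum_{v\notin U}z_v^2/b_v$ over the flows with $z_u=0$ for all $u\in U$. These flows form a polytope containing the zero flow, so a minimizer $\varphi$ exists. The constraints are linear, so there are multipliers $p_u$ such that $\varphi$ minimizes $F+\sum_{u\in U}p_uz_u$ over all flows. Put $p_v=z_v/b_v$ for $v\notin U$. Increasing the flow on a residual arc $(v,w)$ changes this function at rate $p_v-p_w$, which must be nonnegative. Hence $\varphi$ is balanced.

Let $x$ be the restriction of $z$ to $V$. Since $|z_v-a_v|\le C$, the choice of $M$ gives $p_s<p_i<p_t$ for all $i\in V$. For $Z=\{s\}\cup S\cup W$ with $S\subseteq V$ and $W\subseteq U$, equation (2) reads

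$$\kappa(Z)=M+z_s+x(S)+r(Z).$$

Thus $\gamma(S)\ge M+z_s+x(S)$. For $p_s\le\theta<p_t$, the closed set $Z=\{v:p_v\le\theta\}$ shows that equality holds for $L_\theta=\{i\in V:p_i\le\theta\}$. The sets $L_\theta$ include $\varnothing$ and $V$. It follows that $\gamma(\varnothing)=M+z_s$, that $x\in\mathrm B(\gamma)$, and that the constraint of every $L_\theta$ is tight at $x$.

Let $y\ne x$ be another point of $\mathrm B(\gamma)$. By strict convexity and $y(V)=x(V)$,

$$\sum_i\frac{y_i^2-x_i^2}{b_i}>2\sum_ip_i(y_i-x_i)=2\int_{p_s}^{p_t}\bigl(x(L_\theta)-y(L_\theta)\bigr)\,d\theta\ge0.\qquad∎$$

## 4 A decomposition algorithm

Fix the balanced flow $\varphi$ of Lemma 2. We compute its loads $z$ without computing $\varphi$.

### 4.1 Splitting a network

Let $S$ be a closed set in a network $Y$, and let $T=Y\setminus S$. Every arc $(v,w)$ from $S$ to $T$ carries the known flow $c(v,w)$. To *split* $Y$, for each such arc we add $c(v,w)$ to $a_v$, subtract it from $a_w$, and delete the arc and its reverse. This gives two networks $S$ and $T$, on which $\varphi$ is still balanced and has the same loads.

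A *piece* is a network obtained from $X_0$ by zero or more splits. The total load $z(Y)$ of a piece is the sum of its offsets, so it is known to the algorithm.

### 4.2 The algorithm

---

**Algorithm** SOLVE$(X)$

*Input:* A piece $X$ with $b(X)>0$.

*Output:* The loads $z_v$ for $v\in X$.

1. Let $Y$ be a copy of $X$.
2. Set $\alpha=z(Y)/b(Y)$, and find any minimizer $Q\subseteq X$ of $g_X-\alpha b$.
3. Split $Y$ into $S=Y\cap Q$ and $T=Y\setminus Q$.
4. If $z(S)=\alpha b(S)$, output $z_v=\alpha b_v$ for all $v\in Y$ and return.
5. Call SOLVE on whichever of $S$ and $T$ has fewer nodes, breaking ties arbitrarily. Let $Y$ be the other one, and go to step 2.

---

We call the minimization in step 2 a *query*. Note that the query is made in $X$, which stays fixed throughout the call while $Y$ shrinks.

**Lemma 3.** *SOLVE$(X_0)$ outputs the correct loads. Moreover:*

(a) *There are at most $2n+3$ queries in total, and a call on $X$ itself makes at most $|X|$ of them.*

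(b) *If a call continues with $Y=S$, its later parameters are at most the current $\alpha$. If it continues with $Y=T$, they are at least $\alpha$.*

*Proof.* By Lemma 1, $Q$ is an $\alpha$-cut of $\varphi$ in $X$. Hence $S$ is an $\alpha$-cut of $\varphi$ in $Y$, and the split is valid. The numbers $z_v-\alpha b_v$ are nonpositive on $S$ and nonnegative on $T$, which gives (b).

By the choice of $\alpha$, these numbers sum to zero over $Y$. If the test in step 4 succeeds, they therefore all vanish, and the output is correct. Otherwise each of $S$ and $T$ contains a node with $(p_v-\alpha)b_v\ne0$, so both have positive weight.

Thus every query either finishes a piece or divides its nodes of positive weight into two nonempty groups. Since $X_0$ has $n+2$ such nodes, there are at most $2(n+2)-1$ queries. Within one call, $Y$ loses a node at each repetition. This proves (a). ∎

## 5 Time bounds

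### 5.1 Answering the queries separately

A query is an ordinary minimum cut problem. Add a new source and a new sink to $X$, and let $q_v=a_v-\alpha b_v$. If $q_v>0$, join $v$ to the sink with capacity $q_v$. If $q_v<0$, join the source to $v$ with capacity $-q_v$. The cut capacities then equal $g_X-\alpha b$ up to a constant.

This graph has $O(N)$ nodes and $O(m)$ edges, so a query takes $O(Nm)$ time. The other steps take $O(m)$ time per query. Lemmas 2 and 3(a) give the first bound.

**Theorem 4** ([14, Theorem 6])**.** *Problem (1) is solvable in $O(n(n+|U|)|\mathcal E|)$ time.*

### 5.2 Answering the queries of one call together

Fix an integer $k\ge2$. For a network $X$ with $h$ nodes, put

$$\tau(X)=h\,\bigl(m_X+h+h^2/k\bigr)\log k.$$

The next lemma says that the push–relabel method can be resumed after an increase of $\alpha$. It is essentially due to [5, 6], and the appendix gives a complete proof.

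**Lemma 5.** *Given at most $h$ values of $\alpha$, one at a time and in nondecreasing order, an algorithm can return a minimizer of $g_X-\alpha b$ after each value in total time $O(\tau(X))$. Its state between queries has size $O(h+m_X)$.*

The same holds for nonincreasing order. Indeed, reversing the arcs and negating the offsets gives a network whose cut function satisfies $g'(X\setminus S)=g_X(S)-a(X)$. We query this network with $-\alpha$ and take the complement of the answer.

By Lemma 3(b), each parameter of a call is a lower bound or an upper bound on all its later parameters. We learn which only after the query has been answered, so we try both directions.

**Lemma 6.** *A call SOLVE$(X)$ can be executed in $O(\tau(X))$ time, excluding its recursive calls.*

*Proof.* Create two instances of the algorithm of Lemma 5 for $X$: UP for nondecreasing values and DOWN for nonincreasing values. At a query, save both states, give $\alpha$ to both instances, and alternate their instructions until one returns a minimizer. Use this minimizer as $Q$.

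If the call is to continue with $T$, select UP. Otherwise select DOWN. Let the selected instance finish the query if it has not yet done so, and restore the other instance to its saved state.

By Lemma 3(b), every value given to UP is at least as large as all earlier values at which UP was selected. So every run of UP is legitimate, and its selected runs together form one execution of the algorithm of Lemma 5. The same holds for DOWN. The selected runs therefore cost $O(\tau(X))$ in total.

At each query, the discarded run executes at most one more instruction than the selected run. Saving, restoring and splitting cost $O(h+m_X)$ for each of at most $h$ queries. ∎

The calls at recursion depth $j$ work on disjoint pieces, each with at most $N/2^j$ nodes. Their total cost is therefore

$$O\bigl(2^{-j}N\,(m+N+N^2/k)\log k\bigr).$$

Summing over $j\ge0$ and taking $k=\lceil2N^2/m\rceil$ gives the second bound.

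**Theorem 7** ([14, Theorem 7])**.** *Problem (1) is solvable in time*

$$O\Bigl((n+|U|)\,|\mathcal E|\,\log\frac{(n+|U|)^2}{|\mathcal E|}\Bigr).$$

## 6 Concluding remarks

Both bounds of [14] follow from one deterministic algorithm, for arbitrary real capacities, positive weights and auxiliary nodes. The second bound still uses the two concurrent runs of [5], but they enter only through Lemma 6, which does not look inside the flow algorithm.

The computed base also minimizes $\sum_i b_i\,\omega(x_i/b_i)$ for every differentiable convex function $\omega$. To see this, replace $2p_i$ by $\omega'(p_i)$ in the last step of the proof of Lemma 2. Every sublevel set of these numbers is one of the tight sets $L_\theta$, so the same argument applies with a weak inequality.

**Appendix: Proof of Lemma 5**

We use the push–relabel method with trees of bounded size, due to Goldberg and Tarjan [6]. As in [8], nodes may have deficits as well as excesses.

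**Invariants.** The algorithm keeps its own flow and labels $d:X\to\{0,\dots,h\}$, both initially zero. In this appendix, $z$ denotes the loads of that flow, and $e_v=\alpha b_v-z_v$ is the *excess* of $v$. We maintain

$$d(v)\le d(w)+1\ \text{ for every residual arc }(v,w),\qquad e_v\ge0\ \text{ whenever }d(v)>0.\tag{3}$$

A node $v$ is *active* if $e_v>0$ and $d(v)<h$. A residual arc $(v,w)$ is *admissible* if $d(v)=d(w)+1$. Each of the following operations preserves (3):

- increasing $\alpha$;
- sending at most $e_v$ units from an active node $v$ along a path of admissible arcs;
- *relabeling* an active node with no admissible outgoing arc, that is, increasing its label by one.

Suppose that no node is active. Some value $j\in\{0,\dots,h\}$ is not the label of any node. By (3), the set $\{v:d(v)>j\}$ is an $\alpha$-cut, so it answers the query by Lemma 1.

**Steps.** During a query we keep a forest of admissible arcs, directed toward the roots. Their residual capacities are stored in dynamic trees, and the flow on an arc is written back when the arc is cut. The reverse of a forest arc is inadmissible by its labels, so its residual capacity is not needed in the meantime. The forest starts empty, and all its arcs are cut when the query ends.

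While an active node exists, choose an active node $v$ of highest label and perform the following *step*.

1. If $v$ is a root, look for an admissible arc $(v,w)$ and link it. If there is none, cut the forest arcs entering $v$, relabel $v$, and end the step.
2. Send as much of $e_v$ as possible from $v$ to its root, and cut the arcs that become saturated.
3. If the tree of $v$ has more than $k$ nodes, cut the arc just linked.

Trees have at most $k$ nodes between steps, and at most $2k$ nodes at all times.

**Counting changes.** Put $K=h(m_X+h)$. Over all queries, each node is relabeled at most $h$ times.

An inadmissible arc $(v,w)$ stays inadmissible until $v$ is relabeled. This is because labels never decrease, and the arc gains residual capacity only when $d(w)=d(v)+1$. Hence admissible arcs can be found by scanning the arcs of each node once per label, in $O(K)$ total time. For the same reason there are $O(K)$ saturations.

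Apart from item 3, an arc is cut only when it is saturated, when its head is relabeled, or when a query ends. There are $O(K)$ such cuts, and hence $O(K)$ links that are not undone in item 3.

Call a step *idle* if it relabels nothing, saturates nothing and leaves the forest as it was. We have shown that only $O(K)$ steps are not idle. An idle step moves the whole excess of $v$ to a root.

**Counting idle steps.** Call a tree *large* if it has more than $k/2$ nodes, and *small* otherwise.

First consider idle steps at roots of large trees. The relabelings and the starts of queries divide the execution into $O(h^2)$ periods. Within a period, the label of the chosen node never increases. After an idle step at a root $v$, its tree contains no active node and no label below $d(v)$. For the rest of the period, flow is sent and links are made only to nodes with labels below $d(v)$, so this tree is not touched again. The trees of these steps within one period are therefore disjoint, and at most $2h/k$ of them are large. This gives $O(h^3/k)$ such steps in total.

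For the remaining idle steps, let $\Phi$ be the sum of the following scores over the active nodes:

- $1$ for the root of a large tree;
- $2$ for the root of a small tree;
- $3$ for a node that is not a root.

An idle step at a non-root lowers $\Phi$ by at least $3-2$. In an idle step at the root of a small tree, the link was undone in item 3, so the receiving tree is large and $\Phi$ falls by at least $2-1$.

At the start of each query $\Phi\le3h$. Each link, cut, relabeling or sending of flow changes at most two scores. Thus the starts of queries and the steps counted earlier raise $\Phi$ by $O(K+h^3/k)$ in total. Since $\Phi\ge0$, this also bounds the number of remaining idle steps.

**Time.** There are $O(K+h^3/k)$ tree operations, each of amortized cost $O(\log k)$. We keep the active nodes in buckets by label. Within a query, the highest active label rises only at a relabeling, and then by one, so scanning the buckets costs $O(h^2)$ overall. The total time is $O((K+h^3/k)\log k)=O(\tau(X))$. Between queries we store only the flow, the labels and the scanning positions. ∎
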